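# When Punctured Subcodes Suffice: The Asymptotic PIR Capacity of a Class of Cycle-Free Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study private information retrieval (PIR) from noncolluding nodes that store data with a linear code, not necessarily maximum distance separable (MDS). Lin, Kumar, Rosnes, and Graell i Amat showed by example that querying punctured subcodes can raise the PIR rate. We ask when this method is optimal. Its best rate is given by a linear program. We prove that this rate is the asymptotic PIR capacity, over all protocols, linear or not, for every code of minimum distance at least two that has a cycle-free Tanner graph of the following kind: the local codes are MDS (more generally, quasi-modular), and hidden symbols occur only in single parity checks. For these codes, the capacity converges exponentially fast in the number of files. We obtain the asymptotic capacity of all four codes tabulated by Lin *et al.*, and for two of them it exceeds the reported rate. Counterexamples show that neither cycle-freeness nor the restriction on hidden symbols can be dropped.

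## I. Introduction

Private information retrieval (PIR), introduced by Chor *et al.* [1], lets a user download one of $f$ files from a distributed storage system (DSS) while no single node learns which one. The PIR rate is the file size divided by the amount downloaded, and its supremum is the PIR capacity. Sun and Jafar found the capacity for replicated data [2]. Banawan and Ulukus found it for data stored with an $[n,k]$ maximum distance separable (MDS) code [3]. This *MDS-PIR capacity* tends to $1-k/n$ as $f$ grows.

Kumar *et al.* [4] showed that the same rate is achievable whenever some collection of information sets covers all nodes equally often. Lin *et al.* [5] proved the matching converse for these *MDS-PIR capacity-achieving* codes. For the remaining codes they proposed three asymmetric protocols. The last of them, Protocol C, is presented through an example and saves download by querying well-chosen punctured subcodes. No converse accompanies these protocols. Recent capacity results concern MDS codes with joint encoding or with collusion [7], [8]. We know of no earlier published determination of a positive asymptotic capacity for an indecomposable code outside the class of [4].

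In this paper, we ask for which codes the idea behind Protocol C is enough to reach capacity. We first put that idea in a general form, Protocol P, whose best rate is given by a linear program. Our main result is that this rate is the asymptotic capacity of every *tree-like* code of minimum distance at least two. The class, defined in Section II-D, contains:

- every code built by gluing MDS codes together at single nodes without forming a cycle;
- every code with an ordinary cycle-free Tanner graph [9], and every punctured version of such a code;
- the four codes studied in [5], none of which is MDS-PIR capacity-achieving.

For finite $f$, we determine the capacity of these codes up to a factor exponentially close to one, but not exactly. We also give two codes outside the class for which Protocol P is strictly suboptimal.

The converse conditions on one file at a time, as in [2], [3], [5]. Its new ingredient is an entropy inequality that takes the place of Shearer's lemma in [5]. For trees of parity checks, we show that suitably correlated erasures reproduce exactly the relevant entropies of arbitrary responses. Comparisons with erasure channels are familiar, as bounds, from information combining [10] and information percolation [11], and a related subadditivity bound for series-parallel graphs is given in [12]. For the other local codes, we adapt the critical-subspace induction of Bennett, Carbery, Christ, and Tao [13]. The counterexamples use the trace repair of Guruswami and Wootters [14] and a combination network of the kind known from network coding [15].

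## II. Preliminaries and System Model

### A. Notation and Definitions

Let $\mathcal C$ be an $[n,k]$ code over $\mathrm{GF}(q)$ with coordinate set $E=\{1,\dots,n\}$. No code in this paper has an identically zero coordinate. We regard code symbols as linear functionals on the code. Entropies are in $q$-ary units.

We use standard matroid terminology [16]. For $S\subseteq E$, let $\langle S\rangle$ be the span of the symbols in $S$, let $r(S)$ be its dimension, and let $\operatorname{cl}(S)$ be the set of coordinates whose symbols lie in $\langle S\rangle$.

- $S$ is a *flat* if $\operatorname{cl}(S)=S$.
- A nonempty flat is *connected* if it has no partition into two nonempty sets with independent spans. Every flat splits into connected flats with independent spans, called its *components*.
- A flat $K$ is *modular* if $\langle K\rangle\cap\langle S\rangle=\langle K\cap S\rangle$ for all flats $S$.

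Put $r_S(T)=r(S\cap T)$. For a set function $g$, write $g(l)=g(\{l\})$ and
$$
\delta_g(F)=\sum_{l\notin F}g(l)-g(E)+g(F).
$$
We abbreviate $\delta_{r_S}$ to $\delta_S$. Then
$$
\begin{aligned}
\delta_S(F)&=|S\setminus F|-r(S)+r(S\cap F)\\
&=\max\{|J| : J\subseteq S\setminus F,\ r(S\setminus J)=r(S)\},
\end{aligned}\tag{1}
$$
since both expressions give the rank of $S\setminus F$ in the dual matroid of the punctured code $\mathcal C|_S$. Thus $\delta_S(F)$ is nonnegative, nondecreasing in $S$, and nonincreasing and submodular in $F$.

### B. System and Privacy Model

The model is that of [5]. The files $X^{(1)},\dots,X^{(f)}$ are independent, uniformly distributed $\beta\times k$ matrices. Each row, or *stripe*, is encoded with $\mathcal C$, and node $l$ holds the vector $\boldsymbol c_l\in\mathrm{GF}(q)^{\beta f}$ of all $l$-th code symbols.

The storage code is assumed to have minimum distance at least two. Its *locality* $\rho\le k$ is the least integer such that every symbol is a linear combination of at most $\rho$ others.

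To obtain file $m$, the user draws queries $Q^{(m)}=(Q^{(m)}_1,\dots,Q^{(m)}_n)$ independently of the files. Node $l$ returns $A_l^{(m)}$, an arbitrary function of $Q_l^{(m)}$ and $\boldsymbol c_l$. There are two requirements.

- *Privacy:* for each $l$, the distribution of $Q_l^{(m)}$ does not depend on $m$.
- *Recovery:* $\mathsf H(X^{(m)}\mid A^{(m)}_E,Q^{(m)})=0$.

### C. PIR Rate and Capacity

A protocol that downloads $\mathsf D$ symbols has rate $\beta k/\mathsf D$. The converse uses only $\mathsf D\ge\sum_l\mathsf H(A_l^{(m)}\mid Q_l^{(m)})$, so $\mathsf D$ may also be an average over the queries. The PIR capacity $\mathsf C_f(\mathcal C)$ is the supremum of the rate over all $\beta$ and all protocols. The asymptotic capacity is $\mathsf C_\infty(\mathcal C)=\lim_{f\to\infty}\mathsf C_f(\mathcal C)$.

### D. Tree-Like Codes

**Definition 1.** A code is *quasi-modular* if all its connected flats are modular.

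A flat is modular if it is the whole coordinate set, or if it contains a multiple of every nonzero vector in its span. The second case includes all flats of rank one. Hence the following codes are quasi-modular:

- MDS codes, since their proper flats are independent;
- simplex codes, with any coordinates repeated;
- binary codes of dimension at most three, since a connected binary flat of rank two contains all three nonzero vectors of its span.

A *Tanner graph* for $\mathcal C$ consists of the $n$ stored symbols, possibly some further *hidden* symbols, and linear *local codes*, each joined to the symbols it constrains. The code $\mathcal C$ is the projection onto the stored symbols of the assignments that satisfy all local codes. A *single parity check* is a local code given by one linear equation with at least two terms and no zero coefficient.

**Definition 2.** A code is *tree-like* if it has a Tanner graph in which

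1. there is no cycle,
2. every local code is quasi-modular, and
3. every local code that involves a hidden symbol is a single parity check.

## III. Asymptotic PIR Capacity for Tree-Like Codes

For any storage code, define
$$
\Gamma(\mathcal C)=\min\Bigl\{\sum_{S\subseteq E}\mu_S\,r(S):\ \mu\ge0,\ \ \sum_{S\subseteq E}\mu_S\,\delta_S(F)\ge k-r(F)\ \ \forall F\subseteq E\Bigr\}\tag{2}
$$
and
$$
\mathsf R_{\mathsf P}(\mathcal C)=\frac{k}{k+\Gamma(\mathcal C)}.
$$
The program is feasible, because minimum distance at least two gives $\delta_E(F)\ge1$ for $F\ne E$. In Section IV, $\mu_S$ will be the number of times per stripe that $\mathcal C|_S$ is queried.

**Theorem 1.** *Let a DSS store $f$ files with a tree-like code $\mathcal C$ of minimum distance at least two and locality $\rho$. Then*
$$
\mathsf R_{\mathsf P}(\mathcal C)\le\mathsf C_f(\mathcal C)\le\mathsf R_{\mathsf P}(\mathcal C)\Bigl[1-\Bigl(\frac{\rho}{\rho+1}\Bigr)^{f}\Bigr]^{-1}.
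$$
*In particular, $\mathsf C_\infty(\mathcal C)=\mathsf R_{\mathsf P}(\mathcal C)$.*

*Proof:* See Appendix A. ∎

The converse rests on an entropy inequality that does not mention PIR. Let $Y$ be an array whose $N$ rows are independent uniform codewords, and let $Y_l$ be its $l$-th column. An *observation* is a family of finite-valued random variables $B_l$, $l\in E$, obtained by passing each $Y_l$ through its own arbitrary channel, independently. Its *information function* is $h(S)=\mathsf I(Y;B_S)$. Revealing the symbols of one codeword in $S$ and erasing the others gives $h=r_S$.

A *weighting* consists of numbers $y_F\ge0$, indexed by a chain of flats, and numbers $p_l\ge0$, $l\in E$. It defines the linear functional
$$
\Phi(g)=\sum_F y_F\bigl(g(E)-g(F)\bigr)-\sum_l p_l\,g(l).
$$
We call the weighting *valid* if $\Phi(r_S)\ge0$ for all $S\subseteq E$.

**Theorem 2.** *For a tree-like code of any minimum distance, every valid weighting satisfies $\Phi(h)\ge0$ for the information function $h$ of every observation.*

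*Proof:* See Appendix B. ∎

For trees of MDS codes, (2) reduces to a program whose size is linear in that of the Tanner graph.

**Corollary 1.** *Let $\mathcal C$ have minimum distance at least two and a cycle-free Tanner graph without hidden symbols. Suppose that its $j$-th local code is MDS, with coordinate set $E_j$ and redundancy $e_j\ge1$. Then $\mathsf C_\infty(\mathcal C)=k/(k+\Gamma)$, where*
$$
\Gamma=\min\Bigl(\sum_{l\in E}\ \max_{j:\,l\in E_j}t_j-\sum_j e_jt_j\Bigr).\tag{3}
$$
*The minimum is over all $t\ge0$ for which every node can divide one unit of load among its local codes so that local code $j$ receives at most $e_j(1+t_j)$.*

*Proof:* See Appendix C. ∎

For a single MDS code, (3) gives $t=k/(n-k)$ and hence the known value $1-k/n$.

## IV. Retrieval From Punctured Subcodes

### A. Protocol P

Protocol P consists of rounds that are fixed independently of the requested index $m$. A round is specified by sets $J\subseteq S\subseteq E$ with $r(S\setminus J)=r(S)$, and by a stripe $b_l$ for each $l\in J$.

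In each round, the user draws a fresh uniform vector $\boldsymbol u\in\mathrm{GF}(q)^{\beta f}$. The nodes in $S\setminus J$ receive $\boldsymbol u$. A node $l\in J$ receives $\boldsymbol u$ plus the unit vector of stripe $b_l$ of file $m$. Each node in $S$ returns the inner product of its query with $\boldsymbol c_l$.

Every node sees independent uniform vectors, so privacy holds. The interference symbols $\boldsymbol u\cdot\boldsymbol c_l$ form a codeword, and their values on $S\setminus J$ determine those on $J$. The user therefore learns one desired code symbol from each node in $J$. The protocol is correct if these symbols contain an information set for every stripe.

Queries of this form go back to [17] and to Protocol 2 of [4]. Restricting a round to a punctured subcode is the idea of Protocol C in [5].

**Theorem 3.** *For every linear storage code of minimum distance at least two, the largest rate of Protocol P is $\mathsf R_{\mathsf P}(\mathcal C)$. It is attained with a number of stripes and a list of rounds that do not depend on $f$.*

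*Proof:* See Appendix D. ∎

### B. Protocol P Is Not Optimal in General

The first example satisfies conditions 1 and 2 of Definition 2, but not condition 3.

**Example 1.** Over $\mathrm{GF}(4)$, take free symbols $a,v_1,\dots,v_4$ and the hidden symbol $z=v_1+\dots+v_4$. Store the four $v_i$ and the three symbols $z+a\alpha$, $\alpha\ne0$. This $[7,5]$ code consists of a single parity check and a $[4,2]$ MDS code that share $z$.

Let $F$ consist of the last three nodes, so that $k-r(F)=3$. We have $\delta_S(F)\le\delta_E(F)=1$. Equality requires $S$ to contain all the $v_i$ and two nodes of $F$, and then $r(S)=5$. Hence $\Gamma\ge15$ and $\mathsf R_{\mathsf P}\le1/4$.

To do better, use two rounds with $S=E$ to retrieve $v_1$, $v_2$, and two symbols of $F$. In a third round, query all nodes with $J=\{v_3\}$, but let each node of $F$ return only the bit
$$
\operatorname{Tr}\bigl((\tilde z+\tilde a\alpha)/\alpha\bigr)=\operatorname{Tr}(\tilde z/\alpha)+\operatorname{Tr}(\tilde a),
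$$
as in [14]. Here tildes denote interference symbols and $\operatorname{Tr}$ is the trace to $\mathrm{GF}(2)$. The three bits sum to $\operatorname{Tr}(\tilde a)$. They therefore determine $\tilde z$, which yields $v_3$.

The download is $14+4+3/2$ symbols per stripe, where the bits of two stripes are packed together. The rate is $10/39>1/4$ for every $f$.

The second example uses only single parity checks, but has cycles. It works over every field, and the better protocol is linear.

**Example 2.** Let $s=41$. Take free symbols $g,a_1,a_2,a_3$ and three groups of $s$ further free symbols. Let $z_j$ be the sum of group $j$. Store all free symbols, a second copy of $g$, and the six symbols
$$
b_{ij}=z_j-g-a_i,\qquad i\ne j.
$$
This is a $[134,127]$ code. Let $F$ be the set of the eleven nodes outside the groups. Then $r(F)=7$ and $k-r(F)=120$.

We claim that $r(S)\ge(s+1)\delta_S(F)$ for all $S$. Suppose that $S$ contains exactly $c$ complete groups. The number $\delta=\delta_S(F)$ is the dimension of $\langle S\setminus F\rangle\cap\langle S\cap F\rangle$. This space lies in the span of the $c$ corresponding sums $z_j$, so $\delta\le c$. If $\delta<c$, then $r(S)\ge(\delta+1)s\ge(s+1)\delta$.

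If $\delta=c\ge1$, then $S\cap F$ spans those $c$ sums. The symbols of $F$ are the differences along the edges of a graph with vertices $0$, $g$, $g+a_i$, and $z_j$, whose seven nonzero vertices are linearly independent. The edges in $S\cap F$ must connect $0$ to $c$ of the $z_j$. This requires the vertex $g$ and one of the vertices $g+a_i$, or two of them if $c=3$. Hence $r(S\cap F)\ge2c$, and (1) gives $r(S)\ge cs+2c-c$. The claim follows, and so
$$
k+\Gamma\ge127+42\cdot120=5167.
$$

Now take $\beta=1$. Draw independent uniform vectors $\boldsymbol u_1,\boldsymbol u_2$ and set $\boldsymbol u_3=\boldsymbol u_1+\boldsymbol u_2$. Query one copy of $g$ with $\boldsymbol u_1$ and $\boldsymbol u_2$, and query $a_i$ and $b_{ij}$ with $\boldsymbol u_i$. These eleven responses give the interference of $z_j$ for both $\boldsymbol u_i$ with $i\ne j$, and hence for $\boldsymbol u_1$ and $\boldsymbol u_2$. Query every group node with $\boldsymbol u_1$ and $\boldsymbol u_2$, adding unit vectors so as to retrieve two symbols per group. Every node sees independent uniform vectors.

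Twenty independent repetitions retrieve 40 symbols from each group. It remains to retrieve $g$, the three $a_i$, and one $b_{ij}$ for each $j$. Ordinary rounds do this with two downloads for $g$ and four for each of the others, using $a_i+b_{ij}=a_{i'}+b_{i'j}$. The total download is $20(11+6\cdot41)+26=5166$. Thus the rate exceeds $\mathsf R_{\mathsf P}$ for every $f$.

## V. Numerical Results

Table I gives the asymptotic capacity of the four binary codes in [5, Table III]. All four are tree-like.

**Table I. Rates from [5] and the asymptotic PIR capacity**

| Code | Protocol A [5] | Protocol C [5] | $\Gamma$ | $\mathsf C_\infty$ | $1-k/n$ |
|---|---|---|---|---|---|
| $\mathcal C_1:[5,3]$ | 0.3333 | 0.375 | $5$ | $3/8=0.375$ | 0.4 |
| $\mathcal C_2:[9,5]$ | 0.3333 | 0.3571 | $8$ | $5/13\approx0.3846$ | 0.4444 |
| $\mathcal C_3:[7,4]$ | 0.4 | 0.4 | $6$ | $2/5=0.4$ | 0.4286 |
| $\mathcal C_4:[11,6]$ | 0.25 | 0.2824 | $27/2$ | $4/13\approx0.3077$ | 0.4545 |

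The code $\mathcal C_1$ has the disjoint parity checks $\{1,2,4\}$ and $\{3,5\}$. Corollary 1 gives $t=(2,1)$ and $\Gamma=5$.

The code $\mathcal C_3$ has parity checks $\{4,5\}$, $\{2,3,4,6\}$, and $\{1,3,7\}$. The objective in (3) is at least $2t_2+2t_3$. Five nodes lie only in the last two checks, so $t_2+t_3\ge3$. The feasible choice $t=(1,1,2)$ attains $\Gamma=6$.

Each of $\mathcal C_2$ and $\mathcal C_4$ consists of a binary $[n_0,3]$ code with distinct columns, on a set $E_0$, and one parity check. The check involves one node of $E_0$ and a set $T$ of $s$ further nodes, so $k=s+2$.

- For $\mathcal C_2$, we have $E_0=\{3,\dots,8\}$ and the check is $\{1,2,6,9\}$, so $(n_0,s)=(6,3)$.
- For $\mathcal C_4$, we have $E_0=\{4,\dots,10\}$ and the check is $\{1,2,3,7,11\}$, so $(n_0,s)=(7,4)$.

We show that $\Gamma=s(s-1)+3\gamma$, where $\gamma=2/(n_0-3)$.

For the lower bound, a nonempty subset of $E_0$ of rank $a$ has at most $a+(a-1)/\gamma$ elements. For a flat $S$, the number $\delta_S(E_0)$ is $1$ if $S$ contains the whole check and $0$ otherwise. It follows that
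$$
\gamma\,\delta_S(\emptyset)+(s-\gamma)\,\delta_S(E_0)\le r(S)
$$
for all flats $S$, and by monotonicity for all $S$. The constraints of (2) for $F=\emptyset$ and $F=E_0$ now give $\Gamma\ge\gamma(s+2)+(s-\gamma)(s-1)$, which is the stated value.

For the upper bound, put weight $\mu_E=3/(n_0-3)$ on $E$ and weight $s-1-\mu_E$ on the check. This has the stated cost. Both $[n_0,3]$ codes have transitive automorphism groups, so a uniformly chosen information set $I_0\subset E_0$ contains each node with probability $3/n_0$. Choose $l\in T$ uniformly. The set $(E_0\setminus I_0)\cup\{l\}$ can be removed from $E$, and $l$ from the check, without lowering the rank. Averaging (1) gives
$$
\sum_S\mu_S\delta_S(F)\ge\frac3{n_0}|E_0\setminus F|+\frac{s-1}{s}|T\setminus F|.
$$
The right side is the expected number of nodes outside $F$ in the information set $I_0\cup(T\setminus\{l\})$ of the whole code. It is therefore at least $k-r(F)$, and $\mu$ is feasible.

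For $\mathcal C_2$, an optimal protocol is obtained from [5, Table II] by querying node 6 in place of nodes 4 and 5 in the second subresponse.

## VI. Conclusion

We determined the asymptotic PIR capacity of tree-like codes of minimum distance at least two with noncolluding nodes. For these codes, querying punctured subcodes is asymptotically optimal among all protocols. It can be beaten when the Tanner graph has cycles, or when a hidden symbol lies in a general MDS local code. The exact capacity of tree-like codes for every finite number of files is not determined here.

## Appendix A: Proof of Theorem 1

The lower bound is Theorem 3. For the converse we use the dual of (2):
$$
\Gamma=\max\Bigl\{\sum_F y_F\bigl(k-r(F)\bigr):\ y\ge0,\ \ \sum_F y_F\,\delta_S(F)\le r(S)\ \ \forall S\Bigr\}.\tag{4}
$$

**Lemma 1.** *Program (4) has an optimal solution supported on a chain of flats. It satisfies $p_l:=\sum_{F\not\ni l}y_F\le\rho$ for every $l$.*

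*Proof:* Fix the total mass of some optimal solution. Among the optimal solutions with that mass, choose one that maximizes $\sum_F y_F|F|^2$.

If a set in the support is not a flat, move its weight to its closure. If two sets in the support are incomparable, move equal weight from them to their union and intersection. Both moves preserve feasibility, since $\delta_S$ is nonincreasing and submodular. Neither lowers the objective, since $r(\operatorname{cl}F)=r(F)$ and $r$ is submodular. Both increase $\sum_F y_F|F|^2$, so neither is possible.

Finally, let $S$ consist of $l$ and at most $\rho$ other nodes that determine it. Then $r(S)\le\rho$, and $\delta_S(F)\ge1$ whenever $l\notin F$. The constraint for $S$ gives $p_l\le\rho$. ∎

Take $y$ and $p$ from Lemma 1. Increasing $y_\emptyset$ by one, with $p$ unchanged, gives a weighting with
$$
\Phi(g)=g(E)-\sum_F y_F\delta_g(F).
$$
It is valid by (4). By Theorem 2,
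$$
\sum_F y_F\,\delta_h(F)\le h(E)\tag{5}
$$
for every information function $h$, and by linearity for every average of such functions.

Fix a PIR protocol, and write $X^{\le j}=(X^{(1)},\dots,X^{(j)})$. Put
$$
d_l^{(j)}=\mathsf H\bigl(A_l^{(m)}\mid Q^{(m)},X^{\le j}\bigr),\qquad D_j=\sum_l d_l^{(j)}.
$$
The queries are independent of the files, so $Q^{(m)}$ may be replaced here by $Q^{(m)}_l$. By privacy, $d_l^{(j)}$ then does not depend on $m$. It is nonincreasing in $j$, and we have $D_0\le\mathsf D$ and $D_f=0$.

Fix $1\le j\le f$, and let the user request file $j$. Write $A=A^{(j)}$ and $W=(Q^{(j)},X^{\le j-1})$, and set
$$
h(S)=\mathsf H(A_S\mid W,X^{(j)}).
$$
For each value of $(W,X^{(j)})$, the responses are a deterministic observation of the remaining $\beta(f-j)$ codewords. Hence $h$ satisfies (5). Also, $h(l)=d_l^{(j)}$.

The full contents of the nodes in $F$ leave entropy $\beta(k-r(F))$ in file $j$. Together with recovery, this gives
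$$
\begin{aligned}
\beta\bigl(k-r(F)\bigr)&\le\mathsf H(X^{(j)}\mid A_F,W)\\
&=\mathsf I(X^{(j)};A_{E\setminus F}\mid A_F,W)\\
&\le\sum_{l\notin F}d_l^{(j-1)}-h(E)+h(F)\\
&=\delta_h(F)+\sum_{l\notin F}\bigl(d_l^{(j-1)}-d_l^{(j)}\bigr).
\end{aligned}\tag{6}
$$
For $F=\emptyset$, this says that $h(E)\le D_{j-1}-\beta k$. Multiply (6) by $y_F$, sum over $F$, and use (5) and Lemma 1:
$$
\beta\Gamma\le h(E)+\rho(D_{j-1}-D_j)\le D_{j-1}-\beta k+\rho(D_{j-1}-D_j).
$$
Equivalently,
$$
\beta(k+\Gamma)-D_{j-1}\le\frac{\rho}{\rho+1}\bigl(\beta(k+\Gamma)-D_j\bigr).
$$
Iterating from $D_f=0$ yields $\mathsf D\ge\beta(k+\Gamma)\bigl[1-(\rho/(\rho+1))^f\bigr]$. ∎

## Appendix B: Proof of Theorem 2

We treat trees of single parity checks and quasi-modular codes separately, and then glue them together.

### A. Trees of Single Parity Checks

**Lemma 2.** *Let a code have a Tanner graph that is a tree of single parity checks, with hidden symbols allowed. Let $z$ be any symbol and $Z$ its column of $N$ values. Fix an observation and sets $F_1\subseteq\dots\subseteq F_M=E$. Let $\tau(S)$ be the least $t$ with $z\in\langle S\cap F_t\rangle$, or $M+1$ if there is none. Then there is a measure $\mu$ of total mass $N$ on the subsets $S\subseteq E$ such that, for all $l\in E$ and $t\le M$,*
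$$
h(l)=\mu(l\in S),\qquad h(F_t)=\sum_S\mu_S\,r(S\cap F_t),\qquad \mathsf I(Z;B_{F_t})=\mu(\tau\le t).
$$

*Proof:* We include the hidden columns in $Y$, so that its rows are uniform over all satisfying assignments. This does not change $h$.

Root the tree at $z$. The rooted code can be built from single free symbols, stored or hidden, by scaling the root by a nonzero constant and by two operations on disjoint rooted codes:

- the *parallel join*, which identifies the roots, so that $z=z_1=z_2$;
- the *series join*, which takes the direct sum with the new hidden root $z=z_1+z_2$.

Indeed, a symbol is the parallel join of itself and the checks below it, and a check is a series join of the scaled subtrees below it. Every root takes all field values, so in both joins each part keeps its uniform distribution.

For a single stored symbol $l$, put mass $h(l)\le N$ on $\{l\}$ and the rest on $\emptyset$. For a single hidden symbol, put all mass on $\emptyset$. Scaling changes nothing.

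Now consider a join of parts with stored sets $E_1,E_2$. Let $\mu_1,\mu_2$ be the measures given by induction for the chains $F_t\cap E_1$ and $F_t\cap E_2$, with times $\tau_1,\tau_2$. Let $U_0$ be constant, let $U_t=B_{F_t\cap E_1}$ for $1\le t\le M$, and let $U_{M+1}=(U_M,Z_1)$. Define $V_t$ in the same way for the second part. Then, for $0\le t\le M+1$,
$$
\mu_1(\tau_1\le t)=\mathsf I(Z_1;U_t),\qquad\mu_2(\tau_2\le t)=\mathsf I(Z_2;V_t).
$$
Define
$$
G(s,t)=\begin{cases}\mathsf I(U_s;V_t)&\text{for a parallel join},\\ \mathsf I(U_s;V_t\mid Z)&\text{for a series join}.\end{cases}
$$
In a parallel join, the two parts are independent given $Z$. In a series join, $U_s$, $V_t$, and $Z$ are pairwise independent, so $G(s,t)=\mathsf I(Z;U_s,V_t)$. In both cases it follows that
$$
G(0,t)=G(s,0)=0,\qquad G(s,M+1)=\mathsf I(Z_1;U_s),\qquad G(M+1,t)=\mathsf I(Z_2;V_t).
$$
By the chain rule, the mixed difference
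$$
G(s,t)-G(s-1,t)-G(s,t-1)+G(s-1,t-1)
$$
equals $\mathsf I(U_s;V_t\mid U_{s-1},V_{t-1})$, with $Z$ added to the conditioning in the series case. It is therefore nonnegative.

Thus $G$ is the joint distribution function of a coupling of $\tau_1$ and $\tau_2$, with total mass $N$. Given $(\tau_1,\tau_2)$, choose each $S_i$ from $\mu_i$ conditioned on $\tau_i$, and let $\mu$ be the resulting measure of $S=S_1\cup S_2$. The identities for $h(l)$ are inherited from the parts.

In a parallel join, $\tau=\min(\tau_1,\tau_2)$ and
$$
r(S\cap F_t)=r(S_1\cap F_t)+r(S_2\cap F_t)-\mathbf 1[\tau_1\le t,\ \tau_2\le t].
$$
The integral of the right side is $\mathsf I(Y;U_t)+\mathsf I(Y;V_t)-\mathsf I(U_t;V_t)$. This equals $h(F_t)$, because $U_t$ and $V_t$ are independent given $Y$. Their independence given $Z$ likewise gives
$$
\mu(\tau\le t)=\mathsf I(Z;U_t)+\mathsf I(Z;V_t)-\mathsf I(U_t;V_t)=\mathsf I(Z;U_t,V_t).
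$$

In a series join, both rank and information are additive over the parts. Moreover $\tau=\max(\tau_1,\tau_2)$, so $\mu(\tau\le t)=G(t,t)=\mathsf I(Z;U_t,V_t)$. ∎

### B. Modular Flats

For an observation, put $\iota(T)=\mathsf I(Y_T;B_E)$. This function is nondecreasing, and it satisfies $\iota(T)\ge h(T)$ and $\iota(E)=h(E)$. The next lemma is an inequality of Brascamp–Lieb type, proved by the method of [13]. Modularity is what allows its hypothesis to be tested on flats rather than on all subspaces.

**Lemma 3.** *Let $a_0\ge0$, and let $a_K\ge0$ be weights on nonempty modular flats $K$. If $\sum_K a_K\,r(K\cap S)\le a_0\,r(S)$ for all flats $S$, then $\sum_K a_K\,\iota(K)\le a_0\,\iota(E)$.*

*Proof:* If $a_0=0$, then all $a_K$ vanish. So assume $a_0=1$. We prove the following statement for flats $L\subseteq L'$, by induction on $r(L')-r(L)$. If
$$
\sum_K a_K\bigl(r(K\cap S)-r(K\cap L)\bigr)\le r(S)-r(L)\tag{7}
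$$
for all flats $S$ with $L\subseteq S\subseteq L'$, then
$$
\sum_K a_K\bigl(\iota(K\cap L')-\iota(K\cap L)\bigr)\le\iota(L')-\iota(L).\tag{8}
$$
The lemma is the case $L=\emptyset$, $L'=E$.

Discard every $K$ with $K\cap L'=K\cap L$, since it contributes to neither inequality. The nonnegative vectors $a$ that satisfy (7) then form a bounded polytope, by the constraint for $S=L'$. It suffices to prove (8) at a vertex.

Suppose that (7) is tight for a flat $S$ strictly between $L$ and $L'$. Then the hypothesis holds for both pairs $(L,S)$ and $(S,L')$. Adding the two instances of (8) finishes this case.

Otherwise the vertex has at most one nonzero coordinate, say $a_K$. (If it has none, (8) is clear.) Put $K'=K\cap L'$. By modularity, $\langle K'\rangle\cap\langle L\rangle=\langle K\cap L\rangle$, so
$$
r(K')-r(K\cap L)=r(K'\cup L)-r(L).\tag{9}
$$
Taking $S=\operatorname{cl}(K'\cup L)$ in (7) gives $a_K\le1$. Now $\iota(T)=N\,r(T)-\mathsf H(Y_T\mid B_E)$, and conditional entropy is submodular. So (9) implies
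$$
\iota(K')-\iota(K\cap L)\le\iota(K'\cup L)-\iota(L)\le\iota(L')-\iota(L),
$$
which proves (8). ∎

### C. A Rooted Inequality

Call a code a *block* if it is quasi-modular or is of the kind considered in Lemma 2. Fix a stored symbol $z$ and a valid weighting. Write $Z=Y_z$ and $r(T\mid z)=r(T\cup\{z\})-1$. For a set $S$ and an observation $B$, define
$$
\begin{aligned}
\Psi(S)&=\sum_F y_F\bigl(r(S\mid z)-r(S\cap F\mid z)\bigr)-\sum_{l\in S\setminus\{z\}}p_l,\\
\Psi(B)&=\sum_F y_F\bigl(\mathsf I(Y;B_E\mid Z)-\mathsf I(Y;B_F\mid Z)\bigr)-\sum_{l\ne z}p_l\,h(l).
\end{aligned}
$$
Let $\lambda=-\min_S\Psi(S)$. Since $\Psi(\emptyset)=0$, we have $\lambda\ge0$. Since $\Psi(S)=\Psi(S\cup\{z\})$, the minimum is attained at a set that contains $z$.

**Lemma 4.** *For every observation of a block, $\Psi(B)+\lambda\,\mathsf I(Z;B_E)\ge0$.*

*Proof:* Put $w=\sum_{F\not\ni z}y_F$. Because every $F$ is a flat,
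$$
\Phi(r_S)=\begin{cases}\Psi(S)&\text{if }z\notin\operatorname{cl}(S),\\ \Psi(S)+w-p_z&\text{if }z\in S.\end{cases}\tag{10}
$$
In particular, validity gives $\lambda\le w$.

For a tree of single parity checks, apply Lemma 2 to the chain of the weighting, with $E$ appended. We have $\mathsf I(Y;B_F\mid Z)=h(F)-\mathsf I(Z;B_F)$ and $r(T\mid z)=r(T)-\mathbf 1[z\in\operatorname{cl}(T)]$. Using (10) for the sets that do not span $z$, we get
$$
\Psi(B)=\sum_S\mu_S\Psi(S)\ge-\lambda\,\mu\bigl(z\in\operatorname{cl}(S)\bigr)=-\lambda\,\mathsf I(Z;B_E).
$$

For a quasi-modular code, let $\mathcal K(F)$ be the set of components of $F$. We claim that
$$
\mathsf I(Y;B_F\mid Z)\le\sum_{K\in\mathcal K(F)}\iota(K)-\mathbf 1[z\in F]\,\iota(z).\tag{11}
$$
The pairs $(Y_K,B_K)$, $K\in\mathcal K(F)$, are independent. If $z\notin F$, they are also jointly independent of $Z$, and the left side is $\sum_K h(K)\le\sum_K\iota(K)$. If $z$ lies in a component $K_0$, the term $h(K_0)$ is replaced by $\mathsf I(Y_{K_0};B_{K_0}\mid Z)\le\iota(K_0)-\iota(z)$. This proves (11).

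Since $\mathsf I(Y;B_E\mid Z)=\iota(E)-\iota(z)$, it follows that $\Psi(B)+\lambda\iota(z)\ge\Theta(\iota)$, where
$$
\Theta(g)=\sum_F y_F\Bigl(g(E)-\sum_{K\in\mathcal K(F)}g(K)\Bigr)-\sum_{l\ne z}p_l\,g(\operatorname{cl}\{l\})-(w-\lambda)\,g(\operatorname{cl}\{z\}).
$$
For a flat $S$, the value $\Theta(r_S)$ is $\Phi(r_S)$ if $z\notin S$, and it is $\Psi(S)+\lambda$ if $z\in S$. Both are nonnegative. Every subtracted term in $\Theta$ has a nonnegative weight and is evaluated at a modular flat. Lemma 3 therefore gives $\Theta(\iota)\ge0$. ∎

### D. Gluing the Blocks

Group the local codes of a tree-like code, putting two in the same group if they are linked by a path whose symbols are all hidden. By Definition 2, each group defines a block on its stored symbols. Components of the Tanner graph without a stored symbol can be ignored.

Start with one stored symbol from each component. These symbols are independent, so for the code they form we have $\Phi(h)=\sum_l h(l)\,\Phi(r_{\{l\}})\ge0$. As there is no cycle, the blocks can now be added one at a time, each meeting the earlier part in exactly one stored symbol. No local code has a zero coordinate, so every value of that symbol extends to both parts.

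It therefore suffices to treat the case
$$
E=E_1\cup E_2,\qquad E_1\cap E_2=\{z\},\qquad\langle E_1\rangle\cap\langle E_2\rangle=\langle z\rangle,
$$
where Theorem 2 holds for $\mathcal C|_{E_1}$ and $\mathcal C|_{E_2}$ is a block.

Fix a valid weighting of $\mathcal C$. Its restriction to $E_2$, with flats $F\cap E_2$, is valid. Let $\Psi$ and $\lambda$ refer to this restriction, and choose $S_2\subseteq E_2$ with $z\in S_2$ and $\Psi(S_2)=-\lambda$.

Let $\Phi'$ be the functional of the restriction to $E_1$, with $p_z$ increased by $\lambda$. We check that this weighting is valid. Let $S_1\subseteq E_1$. If $z\notin S_1$, then $\Phi'(r_{S_1})=\Phi(r_{S_1})\ge0$. If $z\in S_1$, then every flat $F$ satisfies
$$
r\bigl((S_1\cup S_2)\cap F\bigr)=r(S_1\cap F)+r(S_2\cap F\mid z),
$$
and hence
$$
\Phi'(r_{S_1})=\Phi(r_{S_1})+\Psi(S_2)=\Phi(r_{S_1\cup S_2})\ge0.
$$

Now take an observation $B$ of $\mathcal C$. Put $B'_z=B_{E_2}$, and $B'_l=B_l$ for $l\in E_1\setminus\{z\}$. Since $Y_{E_1}$ and $Y_{E_2}$ are independent given $Z$, this is an observation of $\mathcal C|_{E_1}$. Let $h'$ be its information function. For every flat $F$, the chain rule gives
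$$
\begin{aligned}
h(F)&=\mathsf I(Y_{E_1};B_F)+\mathsf I(Y_{E_2};B_{F\cap E_2}\mid Z)\\
&\le h'(F\cap E_1)+\mathsf I(Y_{E_2};B_{F\cap E_2}\mid Z),
\end{aligned}
$$
with equality for $F=E$. For $z\in F$, the inequality holds because $B'_{F\cap E_1}$ includes $B_F$. For $z\notin F$, it holds because $B_{F\cap E_2}$ is independent of $(Y_{E_1},B_{F\cap E_1})$.

Finally, $h(z)\le h'(z)=\mathsf I(Z;B_{E_2})$. Combining these facts,
$$
\Phi(h)\ge\Phi'(h')+\bigl[\Psi(B_{E_2})+\lambda\,\mathsf I(Z;B_{E_2})\bigr].
$$
The first term is nonnegative by induction, and the bracket is nonnegative by Lemma 4. ∎

## Appendix C: Proof of Corollary 1

By Theorem 1, it suffices to show that (2) and (3) have the same value. When two codes are glued at $z$, the rank of a flat $S$ is the sum of the ranks of its two parts, minus $\mathbf 1[z\in S]$. A proper flat of an MDS code is independent. By induction, every flat $S$ therefore satisfies
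$$
|S|-r(S)=\sum_{j:\,E_j\subseteq S}e_j.\tag{12}
$$
Taking $S=E$ shows that the parity checks of the different local codes are linearly independent. Hence (12) holds with "$\ge$" for every set $S$.

By the fractional form of Hall's theorem, the load condition in the corollary is equivalent to
$$
\sum_{j:\,E_j\not\subseteq F}e_j(1+t_j)\ge n-|F|\qquad\forall F\subseteq E.\tag{13}
$$

Let $\mu$ be feasible for (2). Replacing each set by its closure, we may assume that $\mu$ is supported on flats. Put $t_j=\mu(E_j\subseteq S)$. For every $F$, (12) and its extension to arbitrary sets give
$$
\sum_{j:\,E_j\not\subseteq F}e_jt_j\ \ge\ \sum_S\mu_S\delta_S(F)\ \ge\ k-r(F)\ \ge\ n-|F|-\sum_{j:\,E_j\not\subseteq F}e_j.
$$
Thus (13) holds. The cost of $\mu$ is $\sum_l\mu(l\in S)-\sum_je_jt_j$, which is at least the objective in (3).

Conversely, let $t\ge0$ satisfy (13). For $0\le\theta<\max_jt_j$, put $S_\theta=\bigcup_{j:\,t_j>\theta}E_j$. Let $\mu$ be the image of Lebesgue measure under $\theta\mapsto\operatorname{cl}(S_\theta)$. Integrating
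$$
r(S_\theta)\le|S_\theta|-\sum_{j:\,t_j>\theta}e_j
$$
shows that the cost of $\mu$ is at most the objective in (3). For a flat $F$, (12) and (13) give
$$
\sum_S\mu_S\delta_S(F)\ge\sum_{j:\,E_j\not\subseteq F}e_jt_j\ge n-|F|-\sum_{j:\,E_j\not\subseteq F}e_j=k-r(F).
$$
The constraint for any other $F$ follows from that for $\operatorname{cl}(F)$. ∎

## Appendix D: Proof of Theorem 3

Consider a correct instance of Protocol P with rounds $(S_i,J_i)$. For every $F$, it retrieves at least $\beta(k-r(F))$ symbols outside $F$. Round $i$ contributes $|J_i\setminus F|\le\delta_{S_i}(F)$ of them. The multiplicities of the sets $S_i$, divided by $\beta$, are therefore feasible for (2). Hence
$$
\mathsf D=\sum_i|S_i|\ge\sum_i\bigl(r(S_i)+|J_i|\bigr)\ge\beta(\Gamma+k).
$$

For achievability, take a rational optimal solution $\mu$ of (2), and choose $\beta$ so that all $\beta\mu_S$ are integers. List each set $S$ exactly $\beta\mu_S$ times, as $S_1,\dots,S_R$. On the triples $(i,b,l)$ of a round, a stripe, and a node, define two matroids.

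- In the first, a set of triples is independent if, for each $i$, its nodes in round $i$ are distinct and form a set $J_i\subseteq S_i$ with $r(S_i\setminus J_i)=r(S_i)$.
- In the second, a set of triples is independent if, for each $b$, its nodes in stripe $b$ are distinct and linearly independent.

Let $r_1$ and $r_2$ be their rank functions. By Edmonds' matroid intersection theorem [18], the largest common independent set has size $\min_\Omega\bigl(r_1(\Omega)+r_2(\Omega^{\mathsf c})\bigr)$, where $\Omega$ ranges over all sets of triples.

Given $\Omega$, let $T_i$ be the set of nodes that occur with round $i$ in $\Omega$. Let $F_b$ be the set of nodes that occur with stripe $b$ in $\Omega^{\mathsf c}$, and put $F=\bigcap_bF_b$. A node outside $F$ belongs to every $T_i$. By (1) and (2),
$$
r_1(\Omega)+r_2(\Omega^{\mathsf c})=\sum_i\delta_{S_i}(E\setminus T_i)+\sum_b r(F_b)\ge\sum_i\delta_{S_i}(F)+\beta\,r(F)\ge\beta k.
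$$

So there is a common independent set of size $\beta k$. It specifies the sets $J_i$ and their stripes, and it gives an information set for every stripe. In round $i$, query only $J_i$ and a basis of $S_i\setminus J_i$. The download is $\beta k+\sum_ir(S_i)=\beta(k+\Gamma)$, and none of these choices depends on $f$. ∎
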